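\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exm}{Example}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}

\title{The limits of sign normalization for the correlation kernel of a determinantal point process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract}: The kernel of a Determinantal Point Process (DPP) on $d$ items is identified only up to sign changes. When it has no zero entry, the closed form estimator of Gouri\'eroux and Lu converges to one pseudo-true kernel with exponentially small error probability. This paper determines how far that property extends. For irreducible kernels with at most $k$ zero entries above the diagonal, $k\le\binom{d-1}{2}$, exactly $k+1$ estimators are needed, and we give them in closed form. For a single estimator, the best worst-case probability of falling near a given pseudo-true kernel is $1/(k+1)$ when $k\le d-2$. Over all irreducible kernels it is $(2+o(1))/d^2$.

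\section{Introduction}

A Determinantal Point Process (DPP) is a distribution on the subsets of $\{1,\dots,d\}$ whose inclusion probabilities are the principal minors of a symmetric matrix $K$. An irreducible kernel shares its distribution with $2^{d-1}-1$ other kernels. The literature handles this in three ways: $i)$ by measuring the error up to signs, which can be done for every irreducible kernel (Brunel et al., 2017; Urschel et al., 2017); $ii)$ by estimating the distribution instead of the kernel (Baraud, 2026); $iii)$ by imposing a restriction that selects one \emph{pseudo-true} kernel.

Gouri\'eroux and Lu (2025) take the third route. They make the first row of $K$ positive and obtain a closed form estimator that converges to the pseudo-true kernel, is asymptotically normal, and has exponentially small deviation probabilities. No unknown sign matrix appears in these statements. They assume that $K$ has no zero entry or, for consistency alone, that its first row has none. One may hope that a better restriction, or a better estimator, would give the same guarantees for all irreducible kernels.

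We show that none does, and we measure the shortfall. Consider the irreducible kernels with at most $k$ zero entries above the diagonal, where $k\le\binom{d-1}{2}$. The largest value of $k$ gives all irreducible kernels.
\begin{itemize}
\item To have, at every such kernel, an estimator that converges to a pseudo-true value with exponentially small error probability, one needs exactly $k+1$ estimators. The same holds for locally uniform convergence. Thus a single zero entry of unknown position already rules out a single estimator.
\item With one estimator, the best worst-case probability of being close to a pseudo-true kernel is exactly $1/(k+1)$ for $k\le d-2$. Over all irreducible kernels it is
$$
\frac{2}{d^2}\Big(1+O\Big(\frac{\log d}{d}\Big)\Big).
$$
The impossibility part holds for every sample size and every definition of the pseudo-true kernel.
\end{itemize}
The obstruction is topological: the space of irreducible DPPs contains an image of the real flag manifold. The first result follows from the cohomology of this manifold by a classical argument. The second needs a different argument, because an estimator can hedge symmetrically between several representatives.

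The paper is organized as follows. Section 2 recalls the model. Section 3 gives the bounds on identification restrictions, and Section 4 treats two constrained models. Section 5 constructs the estimators and proves the statistical lower bounds. Section 6 discusses related work and large deviations. Section 7 concludes. The algebraic part of the main proof is in the Appendix.

\section{The DPP model}

Let $d\ge3$, and let $\cK$ be the open convex set of real symmetric $d\times d$ matrices with eigenvalues in $(0,1)$. We use the norm $|K|_\infty=\max_{ij}|K_{ij}|$. A random set $S$ follows the DPP with kernel $K\in\cK$ if:
$$
\pi_s:=\PP_K[s\subseteq S]=\det K_s,\qquad s\subseteq\{1,\dots,d\},
$$
with $\pi_\emptyset=1$. The elementary probabilities are $p_K(s)=\det\Sigma_s/\det(I_d+\Sigma)$, where $\Sigma=K(I_d-K)^{-1}$. They are positive and continuous in $K$.

Let $G\simeq(\mathbb Z/2)^{d-1}$ be the group of diagonal matrices $D$ with diagonal entries $\pm1$ and $D_{11}=1$. The kernels with the same distribution as $K$ form the identified set (Rising et al., 2015):
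$$
IS(K)=\{DKD:\ D\in G\}.
$$
The graph of $K$ has an edge $e=ij$ when $K_e=K_{ij}\ne0$, $i\neq j$. The kernel is \emph{irreducible} if this graph is connected. Throughout, a set of edges is called connected if it connects all $d$ vertices. The equality $DKD=K$ means that $D$ is constant on each component of the graph, so $G$ acts freely on the irreducible kernels.

Put $N=\binom d2$ and $r=N-(d-1)=\binom{d-1}{2}$. For $0\le k\le r$, define the open set:
$$
\cK_k=\{K\in\cK \text{ irreducible, with at most $k$ zero entries above the diagonal}\}.
$$
The set $\cK_0$ is the one described by Assumption 1 of Gouri\'eroux and Lu (2025), and $\cK_r$ is the set of all irreducible kernels.

\section{Identification restrictions in the unconstrained DPP model}

Let $G$ act freely on a metric space $Z$. An \emph{identification restriction} is an open subset $U$ of $Z$. Openness is the usual requirement that the pseudo-true value be an interior point. The \emph{multiplicity} of $U$ is the largest number of points that it contains from one orbit, and $U$ is \emph{exact} if this number is at most one. We define:
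\begin{itemize}
\item $g(Z)$, the least number of exact restrictions whose union meets every orbit;
\item $m(Z)$, the least multiplicity of a restriction that meets every orbit.
\end{itemize}
The number $g(Z)$ is the genus of the covering $Z\to Z/G$ in the sense of Schwarz (1966). Taking a union shows that $m(Z)\le g(Z)$. Taking preimages shows that:
\begin{equation}\label{mono}
g(Z)\le g(Z')\quad\text{and}\quad m(Z)\le m(Z')
\end{equation}
whenever there is a continuous equivariant map $Z\to Z'$ between free $G$-spaces. Write $g_k=g(\cK_k)$ and $m_k=m(\cK_k)$.

\begin{prop}\label{main}
For $0\le k\le r$:
\begin{itemize}
\item[$i)$] $g_k=k+1$;
\item[$ii)$] $m_k=k+1$ if $k\le d-2$;
\item[$iii)$] $k+1-(d-2)\lfloor\log_2(k+1)\rfloor\le m_k\le k+1$.
\end{itemize}
In particular, $m_r=d^2/2-O(d\log d)$.
\end{prop}

Thus a restriction valid for all irreducible kernels can reduce the $2^{d-1}$ equivalent kernels to about $d^2/2$, and no further. The simplest case can be seen by hand.

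\begin{exm}
Let $d=3$, and let $K(t)$ have diagonal entries $1/2$ and $(K_{12},K_{13},K_{23})=(1,\cos t,\sin t)/12$. All these kernels are in $\cK_1$. After half a turn, the distribution is back at its starting point, while the kernel has moved to another element of the identified set. Hence no pseudo-true kernel varies continuously along this loop.
\end{exm}

\paragraph{The restrictions that attain the upper bounds.}
Let $a_1\le\dots\le a_N$ be the ordered values of $|K_e|$, and let $a_0=0$. For $0\le j\le r$, let $V_j$ be the set of $K\in\cK$ such that $a_j<a_{j+1}$ and the edges carrying the $N-j$ largest values form a connected set. Scan these edges in lexicographic order, and keep each one that does not close a cycle. This gives a spanning tree $\tau_j(K)$. Put:
$$
U_j=\{K\in V_j:\ K_e>0\text{ for all }e\in\tau_j(K)\}.
$$
The set $V_j$ is open and invariant, and $\tau_j$ is invariant and locally constant on it. Exactly one $D\in G$ makes the nonzero entries on a spanning tree all positive. So $U_j$ is an exact restriction that meets every orbit in $V_j$. An irreducible kernel with exactly $j$ zero entries above the diagonal belongs to $V_j$. Therefore:
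\begin{equation}\label{upper}
m_k\le g_k\le k+1.
\end{equation}
The tree $\tau_0$ is the star centered at $1$, so $U_0$ is the restriction of Gouri\'eroux and Lu.

\paragraph{A compact family of hard kernels.}
Let $\mathcal E_k$ be the family of connected edge sets with at least $N-k$ edges. Let $\cC_k$ be the set of matrices:
$$
K=\tfrac12 I_d+\tfrac1{4d}W,
$$
where $W$ is symmetric with zero diagonal, $|W|_\infty\le1$, and $\{e:|W_e|=1\}\in\mathcal E_k$. Their eigenvalues lie in $(1/4,3/4)$, so $\cC_k\subset\cK_k$. Each $D\ne I_d$ in $G$ changes the sign of some entry with $|W_e|=1$, hence:
\begin{equation}\label{sep}
|DKD-K|_\infty=\frac1{2d},\qquad K\in\cC_k,\quad D\in G\setminus\{I_d\}.
\end{equation}
The set $\cC_r$ is a union of closed faces of an $N$-dimensional cube, which $G$ permutes freely. Its $k$-skeleton is $\cC_k$.

On $\cK_k$, the function $\alpha(K)=\max_{E\in\mathcal E_k}\min_{e\in E}|K_e|$ is continuous, invariant and positive. Let $W_e$ be $K_e/\alpha(K)$ truncated to $[-1,1]$. This defines an equivariant map $\cK_k\to\cC_k$. By \eqref{mono}:
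\begin{equation}\label{compact}
g(\cC_k)=g_k,\qquad m(\cC_k)=m_k.
\end{equation}

Recall that $H^*(G;\FF_2)=\FF_2[x_2,\dots,x_d]$, where $x_i$ has degree one and corresponds to the character $D\mapsto D_{ii}$. For a free $G$-space $Z$, we also write $x_i$ for the image of this class in $H^1(Z/G;\FF_2)$.

\begin{lem}\label{flag}
For $0\le k\le r$, there are a finite free $G$-complex $Z_k$ and a continuous equivariant map $Z_k\to\cC_k$ such that, in $H^*(Z_k/G;\FF_2)$:
\begin{itemize}
\item[$a)$] some monomial of degree $k$ in $x_2,\dots,x_d$ is nonzero;
\item[$b)$] $x_i^{d-1}=0$ for $i=2,\dots,d$.
\end{itemize}
\end{lem}

\begin{proof}
Fix $J\in\cK$ with distinct eigenvalues and with no eigenvector orthogonal to the first basis vector $\mathbf e_1$. Then the vectors $J^t\mathbf e_1$, $t\ge0$, span $\mathbb R^d$. For $Q$ in the orthogonal group $O(d-1)$, put:
\begin{equation}\label{iso}
K(Q)=\begin{pmatrix}1&0\\0&Q\end{pmatrix}J\begin{pmatrix}1&0\\0&Q^{-1}\end{pmatrix}.
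\end{equation}
The vectors $K(Q)^t\mathbf e_1$ also span $\mathbb R^d$. They are supported on the component of vertex $1$, so $K(Q)$ is irreducible. Let $G$ act on $O(d-1)$ by changing the signs of rows. Then \eqref{iso} is equivariant, and we get equivariant maps $O(d-1)\to\cK_r\to\cC_r$.

The quotient $O(d-1)/G$ is the manifold of complete flags in $\mathbb R^{d-1}$, which is closed and has dimension $r$. By Borel (1953), its mod $2$ cohomology ring is the quotient of $\FF_2[x_2,\dots,x_d]$ by the elementary symmetric polynomials of positive degree. Its top cohomology group is nonzero. So some monomial of degree $r$ is nonzero, and so are all its divisors. Moreover, $\prod_{j=2}^d(t+x_j)=t^{d-1}$ over this ring, and setting $t=x_i$ gives $x_i^{d-1}=0$.

Triangulate the flag manifold, and let $Z_k\subseteq O(d-1)$ be the preimage of its $k$-skeleton. The map $O(d-1)/G\to\cC_r/G$ is homotopic to a cellular map. Lifting the homotopy gives an equivariant map that sends $Z_k$ into $\cC_k$. Restriction to a $k$-skeleton is injective on cohomology in degrees at most $k$, so $a)$ and $b)$ hold on $Z_k/G$.
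\end{proof}

\begin{proof}[Proof of Proposition \ref{main}]
The upper bounds are \eqref{upper}. Suppose that the union of $q$ exact restrictions meets every orbit of $Z_k$. Their images are $q$ open sets that cover $Z_k/G$. The covering is trivial over each of them, so all the $x_i$ vanish there. By the relative cup product, every product of $q$ classes $x_i$ then vanishes on $Z_k/G$. Lemma \ref{flag} $a)$ gives $q\ge k+1$, and $i)$ follows from \eqref{mono}. The lower bounds in $ii)$ and $iii)$ are proved in the Appendix.
\end{proof}

\begin{rem}\label{sphere}
A lower bound on $g$ does not give one on $m$. For the antipodal action on the sphere $S^n$, $n\geq 1$, we have $g=n+1$ but $m=2$. The Appendix shows that, for DPP kernels, restrictions with such symmetries save at most $O(d\log d)$.
\end{rem}

\section{Identification restrictions in constrained DPP models}

Constraints on the kernel can lower these numbers. For a connected graph $\Gamma$ with $|\Gamma|$ edges, let $\cK(\Gamma)$ be the set of irreducible kernels whose graph is contained in $\Gamma$.

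\begin{prop}\label{sparse}
We have $g(\cK(\Gamma))=|\Gamma|-d+2$. In particular, one exact restriction suffices if and only if $\Gamma$ is a tree.
\end{prop}

\begin{proof}
An irreducible kernel in this model vanishes on at most $|\Gamma|-d+1$ edges of $\Gamma$. The construction of the $U_j$, applied to the edges of $\Gamma$ only, gives the upper bound.

For the lower bound, relabel the vertices $2,\dots,d$ so that each $j\ge2$ has $b_j\ge1$ neighbors $i<j$. Let $Z\subset\cK(\Gamma)$ consist of the matrices $\frac12I_d+\frac1{4d}W$, with $W$ supported on the edges of $\Gamma$, such that each vector $(W_{ij})_{i<j}$, $j\ge 2$, has Euclidean norm one. Adding the vertices one at a time presents $Z/G$ as an iterated bundle with fibers $\mathbb{RP}^{b_j-1}$. The class $x_j$ generates the cohomology of the $j$-th fiber. By the Leray--Hirsch theorem, $\prod_jx_j^{b_j-1}\ne0$. This monomial has degree $|\Gamma|-d+1$, and we conclude as in Proposition \ref{main} $i)$.
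\end{proof}

\begin{exm}
Knowing the eigenvalues does not help. Consider the irreducible kernels with $d$ prescribed distinct eigenvalues. For a suitable $J$, this model contains the family \eqref{iso}, which is an equivariant image of $Z_r=O(d-1)$. Hence $g=r+1$ for this model, and by the Appendix its number $m$ obeys the bounds of Proposition \ref{main} $iii)$ with $k=r$.
\end{exm}

\section{Statistical inference}

We observe i.i.d.\ sets $S_1,\dots,S_T$, and $\hat\pi_s$ is the proportion of them that contain $s$. An estimator is a sequence of matrix-valued statistics $\widehat K_T$, which may use an independent random seed. By Hoeffding's inequality:
\begin{equation}\label{hoeff}
\PP_K[|\hat\pi-\pi|_\infty>t]\le2^{d+1}e^{-2Tt^2}.
\end{equation}

\subsection{Closed form estimators}

For $i\ne j$ and a set $s$ containing neither, put:
$$
v_{ij|s}=\frac{\pi_{s\cup\{i\}}\pi_{s\cup\{j\}}-\pi_s\pi_{s\cup\{i,j\}}}{\pi_s^2},\qquad
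u_{ij|s}=K_{i,s}K_s^{-1}K_{s,j},
$$
and $v_{ij}=v_{ij|\emptyset}=K_{ij}^2$.

\begin{prop}\label{formula}
Let $\tau$ be a spanning tree, and let $K\in\cK$ be positive on the edges of $\tau$. Then $K_{ii}=\pi_{\{i\}}$, $K_{ij}=\sqrt{v_{ij}}$ for $ij\in\tau$, and for the other pairs:
\begin{equation}\label{rec}
K_{ij}=\frac{\sum_su_{ij|s}\,\big(u_{ij|s}^2+v_{ij}-v_{ij|s}\big)}{2\sum_su_{ij|s}^2},
\end{equation}
where $s$ runs over the nonempty sets of interior vertices of the path from $i$ to $j$ in $\tau$. Applied in order of increasing distance in $\tau$, these formulas express $K$ as a function $\Phi_\tau(\pi)$, which is analytic near the true $\pi$.
\end{prop}

\begin{proof}
The Schur complement of $K_s$ in $K_{s\cup\{i,j\}}$ has diagonal entries $\pi_{s\cup\{i\}}/\pi_s$ and $\pi_{s\cup\{j\}}/\pi_s$, determinant $\pi_{s\cup\{i,j\}}/\pi_s$, and off-diagonal entry $K_{ij}-u_{ij|s}$. Hence $v_{ij|s}=(K_{ij}-u_{ij|s})^2$, that is:
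$$
2u_{ij|s}K_{ij}=u_{ij|s}^2+v_{ij}-v_{ij|s}.
$$
This gives \eqref{rec}, provided that some $u_{ij|s}$ is nonzero. To find one, restrict the graph of $K$ to the vertices of the tree path and remove the edge $ij$. Take a shortest path from $i$ to $j$ in what remains, and let $s$ be its interior. In the order of this path, $K_s$ is tridiagonal. Within $s$, vertex $i$ is adjacent only to the first vertex and $j$ only to the last. So $\pi_su_{ij|s}$ is, up to sign, the product of the entries along the path, which is nonzero.

Finally, $u_{ij|s}$ only involves pairs that are closer in $\tau$ than $i$ and $j$. All denominators and all arguments of square roots are positive at the true $\pi$, which gives analyticity.
\end{proof}

For $0\le j\le r$, compute a tree $\hat\tau_j$ from the edges with the $N-j$ largest sample values $\hat v_e$, by the same scan as for $\tau_j$. Ties are broken lexicographically. Define:
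$$
\widehat K_T^{(j)}=\Phi_{\hat\tau_j}(\hat\pi).
$$
Here and below, an estimator is set to $I_d/2$ when its formula is undefined.

\begin{prop}\label{normal}
For $K\in V_j$, let $K^{(j)}$ be the element of $IS(K)\cap U_j$. Then $\widehat K^{(j)}_T\to K^{(j)}$ almost surely, and $\sqrt T(\widehat K_T^{(j)}-K^{(j)})$ is asymptotically normal. For each compact $B\subset V_j$, there is $c>0$ such that:
$$
\sup_{K\in B}\PP_K\big[|\widehat K_T^{(j)}-K^{(j)}|_\infty>\epsilon\big]\le2^{d+1}e^{-cT\epsilon^2},\qquad0<\epsilon\le1.
$$
\end{prop}

\begin{proof}
On $B$, the gap $a_{j+1}^2-a_j^2$ is bounded away from zero. By compactness and Proposition \ref{formula}, there are $\delta,\lambda>0$ such that, for $K\in B$, the inequality $|\hat\pi-\pi|_\infty\le\delta$ implies $\hat\tau_j=\tau_j(K)$ and $|\widehat K_T^{(j)}-K^{(j)}|_\infty\le \lambda|\hat\pi-\pi|_\infty$. The claims follow from the strong law of large numbers, the delta method and \eqref{hoeff}.
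\end{proof}

\begin{rem}
For the star centered at $1$, eq.\ \eqref{rec} is a form of the third-order identity in the proof of Proposition 3 of Gouri\'eroux and Lu (2025). Their estimator keeps only the sign of that expression and takes the modulus from a square root. At a zero entry, its error is therefore of order $T^{-1/4}$ and is not asymptotically normal. The estimator $\Phi_\tau(\hat\pi)$ for the star is $\sqrt T$-asymptotically normal as soon as the first row has no zero.
\end{rem}

\subsection{The number of estimators that are needed}

We call $\widehat K_T$ \emph{stable at $K$} if there is $K^*\in IS(K)$ with the following property. For every $\epsilon>0$, there is a neighborhood $B$ of $K$ such that:
$$
\PP_{K'}\big[|\widehat K_T-K^*|_\infty>\epsilon\big]\longrightarrow0\qquad\text{for each }K'\in B.
$$
Equivalent kernels have the same distribution, so the estimator is then stable at every point of $IS(K)$, with the same limit $K^*$.

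Stability is a weak requirement. Suppose that $\widehat K_T$ converges in probability to some pseudo-true value $\nu(K')\in IS(K')$, uniformly for $K'$ near $K$. Fix $T$ such that the probability of an error larger than $\epsilon$ is below $1/3$ throughout this neighborhood. For $K'$ close enough to $K$, the two laws of the sample are within $1/3$ in total variation, which forces $|\nu(K')-\nu(K)|_\infty\le2\epsilon$. Hence locally uniform convergence implies stability. We show in Section 6.2 that an exponential deviation bound at the single point $K$ also implies it.

\begin{prop}\label{number}
The least number of estimators such that, at each $K\in\cK_k$, at least one of them is stable, is $k+1$.
\end{prop}

\begin{proof}
By Proposition \ref{normal}, the estimators $\widehat K^{(0)}_T,\dots,\widehat K_T^{(k)}$ suffice. Conversely, associate with any estimator the interior $U$, relative to $\cC_k$, of the set:
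$$
\Big\{K\in\cC_k:\ \PP_K\big[|\widehat K_T-K|_\infty<\tfrac1{4d}\big]\to1\Big\}.
$$
By \eqref{sep}, the events in brackets are disjoint for distinct points of an orbit, while the distribution is the same. So $U$ is an exact restriction. Suppose that the estimator is stable at $K\in\cC_k$ with limit $K^*$. It is then stable at $K^*$, and the definition with $\epsilon=1/(8d)$ shows that $K^*\in U$. Hence the sets $U$ of the given estimators together meet every orbit of $\cC_k$. There are at least $g(\cC_k)=k+1$ of them.
\end{proof}

We can also check that the first-row condition of Gouri\'eroux and Lu cannot be relaxed by even one irreducible kernel.

\begin{prop}\label{maximal}
An estimator that is stable at every kernel whose first row has no zero is stable at no other irreducible kernel.
\end{prop}

\begin{proof}
By definition, the probability limit $\nu(K)$ is continuous on the set where the estimator is stable. The set $\Omega$ of kernels with a positive first row is convex. So there is one $D\in G$ such that $\nu(K)=DKD$ throughout $\Omega$.

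Suppose that the estimator is also stable at an irreducible $K$ with $K_{1j}=0$. We may assume that the first row of $K$ is nonnegative. Let $D_j\in G$ change the sign of coordinate $j$ only. Both $K$ and $D_jKD_j$ lie in the closure of $\Omega$, and they have the same limit. By continuity, $DKD=DD_jKD_jD$. This contradicts irreducibility.
\end{proof}

\subsection{The best performance of a single estimator}

The number $m_k$ governs what one estimator can do.

\begin{prop}\label{minimax}
Let $0\le k\le r$.
\begin{itemize}
\item[$i)$] For every estimator and every $T$, there is $K\in\cC_k$ such that:
$$
\PP_K\big[|\widehat K_T-K^*|_\infty<\tfrac1{4d}\big]\le\frac1{m_k}\qquad\text{for all }K^*\in IS(K).
$$
\item[$ii)$] There are a randomized estimator and a choice of pseudo-true values $K^*\in IS(K)$ with the following property. For each compact $B\subset\cK_k$, there is $c>0$ such that:
$$
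\inf_{K\in B}\PP_K\big[|\widehat K_T-K^*|_\infty\le\epsilon\big]\ge\frac{1-2^{d+1}e^{-cT\epsilon^2}}{m_k},\qquad0<\epsilon\le1.
$$
\end{itemize}
\end{prop}

\begin{proof}
$i)$ Put $f(K)=\PP_K[|\widehat K_T-K|_\infty<\frac1{4d}]$. There are finitely many samples, and their probabilities are continuous in $K$. So $f$ is lower semicontinuous, by Fatou's lemma applied to the seed. Hence $U=\{K\in\cC_k:f(K)>1/m_k\}$ is open in $\cC_k$. By \eqref{sep}, the sum of $f$ over an orbit is at most one, so $U$ has multiplicity at most $m_k-1$. By \eqref{compact}, it misses some orbit.

$ii)$ Let $\hat\tau$ be a spanning tree that maximizes $\min_{e\in\tau}\hat v_e$, and let $\widetilde K=\Phi_{\hat\tau}(\hat\pi)$. On $B$, we have $\max_\tau\min_{e\in\tau}K_e^2\ge\beta$ for some $\beta>0$. If $|\hat\pi-\pi|_\infty$ is small enough, then $K_e^2\ge\beta/2$ on $\hat\tau$. Apply Proposition \ref{formula} to each of the finitely many trees. By compactness, there are $\delta,\lambda>0$ such that, for $K\in B$:
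\begin{equation}\label{prelim}
|\hat\pi-\pi|_\infty\le\delta\quad\Longrightarrow\quad\min_{D\in G}|D\widetilde KD-K|_\infty\le \lambda|\hat\pi-\pi|_\infty.
\end{equation}
Fix a restriction $U\subseteq\cK_k$ of multiplicity $m_k$ that meets every orbit. Draw $\widehat K_T$ uniformly from the matrices $D\widetilde KD$ that lie in $U$, and put $\widehat K_T=\widetilde K$ if there is none. In each orbit, let $K^*$ be a point farthest from the complement of $U$ in the space of symmetric matrices. This largest distance is continuous and positive on $\cK_k$, so it exceeds some $\eta>0$ on $B$. If $|\hat\pi-\pi|_\infty\le\min(\delta,\eta/\lambda,\epsilon/\lambda)$, then by \eqref{prelim} some $D\widetilde KD$ lies in $U$ and within $\epsilon$ of $K^*$. It is drawn with probability at least $1/m_k$. We conclude by \eqref{hoeff}.
\end{proof}

Combining Propositions \ref{main} and \ref{minimax}, we get:

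\begin{coro}
Let $B$ be compact with $\cC_k\subseteq B\subset\cK_k$, and let $0<\epsilon<1/(4d)$. Then:
$$
\lim_{T\to\infty}\ \sup_{\widehat K_T}\ \inf_{K\in B}\ \max_{K^*\in IS(K)}\PP_K\big[|\widehat K_T-K^*|_\infty\le\epsilon\big]=\frac1{m_k}.
$$
This value is $\frac1{k+1}$ if $k\le d-2$, and $\frac2{d^2}\big(1+O(\frac{\log d}d)\big)$ if $k=r$.
\end{coro}

The proof of $ii)$ with the explicit set $U=U_0\cup\dots\cup U_k$ gives a randomized closed form estimator with value at least $1/(k+1)$. It is optimal for $k\le d-2$, and optimal up to a factor $1+o(1)$ when $k/(d\log d)\to\infty$. The hard kernels are not close to being degenerate: their eigenvalues are in $(1/4,3/4)$, and the error $1/(4d)$ equals the modulus of their largest off-diagonal entry.

\section{Comparison with the literature}

\subsection{Normalizations and their obstructions}

Fixing the signs on a spanning tree is standard (Rising et al., 2015; Urschel et al., 2017). Our question is how the choice of signs can depend on the unknown kernel. The lower bounds of Urschel et al.\ (2017) concern the error up to signs, and they cease to apply when $T$ is large. Proposition \ref{minimax} $i)$ holds for all $T$. Gouri\'eroux and Lu (2026) carry the first-row restriction over to a class of nonsymmetric kernels, again without zero off-diagonal entries.

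Hamilton et al.\ (2007) document the effects of a poor normalization in econometrics. Topological obstructions to continuous canonical forms go back at least to Hazewinkel and Kalman (1976) for linear systems. The cup product bound used for $g$ is due to Schwarz (1966), and Smale (1987) applied it to the branching of root-finding algorithms.

The closest earlier work on $m$ is Dym et al.\ (2024). For a free action, $m(Z)$ is the least size of a continuous weighted frame in their sense. They study permutations and rotations of point clouds. For permutations of $n$ points in $\mathbb R^p$, they obtain bounds $n/2$ and $n^{2(p-1)}$.

Proposition \ref{minimax} is an analogue of the equivalence between global stability and list replicability of Chase et al.\ (2023). Lower bounds in that literature use covering theorems for sets that are small in some sense, for instance contained in a hemisphere (Blondal et al., 2026). The translates of a restriction need not be small, as Remark \ref{sphere} shows.

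In the Appendix, the proof of $ii)$ is a version of the connectivity argument of Volovikov (1996). The proof of $iii)$ adapts the construction of finite free complexes from systems of parameters, due to Benson and Carlson (1987).

\subsection{Large deviation}

We call $\widehat K_T$ \emph{exponentially consistent at $K$} if there is $K^*\in IS(K)$ such that, for each $\epsilon>0$, there is $c>0$ with $\PP_K[|\widehat K_T-K^*|_\infty>\epsilon]\le e^{-cT}$ for large $T$. No uniformity in $K$ is required. The estimator of Gouri\'eroux and Lu (2025) has this property on $\cK_0$; see the proof of their Proposition 7. The exponential scale is exactly where a single estimator stops being enough.

\begin{prop}\label{ld}
\leavevmode
\begin{itemize}
\item[$i)$] The least number of estimators such that, at each $K\in\cK_k$, at least one of them is exponentially consistent, is $k+1$.
\item[$ii)$] Let $\gamma_T$ be any positive sequence tending to zero. There are one estimator and pseudo-true values $K^*\in IS(K)$ such that, for every irreducible $K$ and every $\epsilon>0$:
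$$
\PP_K\big[|\widehat K_T-K^*|_\infty>\epsilon\big]\le2^{d+1}e^{-\gamma_TT}\qquad\text{for }T\ge T_0(K,\epsilon).
$$
\end{itemize}
\end{prop}

\begin{proof}
$i)$ Proposition \ref{normal} gives the upper bound. Suppose that an estimator is exponentially consistent at $K$, and fix $\epsilon$ and the corresponding $c$. The set $B=\{K':\max_sp_{K'}(s)/p_K(s)<e^{c/2}\}$ is a neighborhood of $K$. For $K'\in B$:
$$
\PP_{K'}\big[|\widehat K_T-K^*|_\infty>\epsilon\big]\le e^{cT/2}\,\PP_K\big[|\widehat K_T-K^*|_\infty>\epsilon\big]\longrightarrow0.
$$
So the estimator is stable at $K$, and Proposition \ref{number} applies.

$ii)$ Let $\hat\jmath$ be the number of edges with $\hat v_e\le3\sqrt{\gamma_T}$, and take $\widehat K_T=\widehat K_T^{(\hat\jmath)}$. Let $K$ have $j$ zero entries above the diagonal, and put $K^*=K^{(j)}$. We have $|\hat v_e-v_e|\le3|\hat\pi-\pi|_\infty$. So, for large $T$, the event $|\hat\pi-\pi|_\infty\le\sqrt{\gamma_T}$ implies $\hat\jmath=j$. By the proof of Proposition \ref{normal}, it also implies that the error is at most $\epsilon$. We conclude by \eqref{hoeff}.
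\end{proof}

\section{Concluding remarks}

One closed form estimator converges exponentially fast to a pseudo-true kernel when the kernel has no zero entry. Each zero of unknown position costs exactly one more estimator, up to $\binom{d-1}2+1$ in all. A single estimator can guarantee a given representative of every irreducible kernel with probability about $2/d^2$, and no more. These limits concern the choice of a representative. By \eqref{prelim}, the identified set itself can be estimated at rate $\sqrt T$, uniformly on compact sets of irreducible kernels.

We have not determined the exact value of $m_k$ for $k>d-2$. Proposition \ref{main} leaves an additive gap of at most $(d-2)\log_2(k+1)$.

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Baraud, Y. (2026). Robust Bayes-like estimation of the distribution of a determinantal process. arXiv:2611.09426.

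Benson, D. J. and Carlson, J. F. (1987). Complexity and multiple complexes. \emph{Mathematische Zeitschrift}, 195.

Blondal, A., Hatami, H., Hatami, P., Lalov, C. and Tretiak, S. (2026). Tight list replicability bounds via a novel sphere covering theorem. arXiv:2606.06148.

Borel, A. (1953). La cohomologie mod 2 de certains espaces homog\`enes. \emph{Commentarii Mathematici Helvetici}, 27.

Brunel, V.-E., Moitra, A., Rigollet, P. and Urschel, J. (2017). Rates of estimation for determinantal point processes. \emph{COLT}. arXiv:1706.00961.

Chase, Z., Moran, S. and Yehudayoff, A. (2023). Stability and replicability in learning. \emph{FOCS}.

Dym, N., Lawrence, H. and Siegel, J. W. (2024). Equivariant frames and the impossibility of continuous canonicalization. \emph{ICML}. arXiv:2402.16077.

Gouri\'eroux, C. and Lu, Y. (2025). A simple estimator of the correlation kernel matrix of a determinantal point process. arXiv preprint, May 2025.

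Gouri\'eroux, C. and Lu, Y. (2026). Identification and estimation of nonsymmetric determinantal point processes. arXiv:2610.14520.

Hamilton, J. D., Waggoner, D. F. and Zha, T. (2007). Normalization in econometrics. \emph{Econometric Reviews}, 26.

Hazewinkel, M. and Kalman, R. E. (1976). On invariants, canonical forms and moduli for linear, constant, finite dimensional, dynamical systems. In \emph{Mathematical Systems Theory}. Springer.

Rising, J., Kulesza, A. and Taskar, B. (2015). An efficient algorithm for the symmetric principal minor assignment problem. \emph{Linear Algebra and its Applications}, 473.

Schwarz, A. S. (1966). The genus of a fiber space. \emph{American Mathematical Society Translations, Series 2}, 55.

Smale, S. (1987). On the topology of algorithms, I. \emph{Journal of Complexity}, 3.

Urschel, J., Brunel, V.-E., Moitra, A. and Rigollet, P. (2017). Learning determinantal point processes with moments and cycles. \emph{ICML}. arXiv:1703.00539.

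Volovikov, A. Yu. (1996). On a topological generalization of the Tverberg theorem. \emph{Mathematical Notes}, 59.

\endgroup

\appendix
\section{Proof of Proposition \ref{main}, parts $ii)$ and $iii)$}

\paragraph{Notation.}
Let $n=d-1$, and let $\FF$ be an algebraic closure of $\FF_2$. We work in the derived category of modules over the group algebra $\Lambda=\FF G$. Tensor products are over $\FF$, with the diagonal action, and $\FF[j]$ is the trivial module in homological degree $j$. For a complex $M$, put $h^j(M)=\mathrm{Hom}(M,\FF[j])$. Then $h^*(M)$ is a graded module over:
$$
R=h^*(\FF)=\FF[x_2,\dots,x_d].
$$
For a $G$-space $Z$, let $C_*(Z)$ be its singular chain complex over $\FF$, and let $\varepsilon_Z:C_*(Z)\to\FF$ be the augmentation. We use two standard facts.
\begin{itemize}
\item If $G$ acts freely on $Z$, then $h^*(C_*(Z))=H^*(Z/G;\FF)$. The class of a homogeneous polynomial $p\in R$ in this ring is $p\circ\varepsilon_Z$.
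\item For a subgroup $H$, we have $h^*(\FF[G/H])=H^*(H;\FF)=R/\mathfrak p_H$. Here $\FF[G/H]$ is the permutation module, and $\mathfrak p_H$ is the ideal of the linear subspace $H\otimes_{\FF_2}\FF$ of $\FF^n$, which has dimension $\log_2|H|$.
\end{itemize}

\paragraph{From a restriction to an equivariant map.}
Let $U\subseteq Z$ be a restriction of multiplicity $m$ that meets every orbit. Choose a continuous function $\varphi\ge0$ with $U=\{\varphi>0\}$. Send $z\in Z$ to the probability vector on $G$ proportional to $(\varphi(D^{-1}z))_{D\in G}$. This is a continuous equivariant map:
$$
f:Z\longrightarrow Y,
$$
where $Y$ is the space of probability vectors on $G$ with at most $m$ atoms, with the translation action.

The simplicial complex $Y$ has dimension at most $m-1$. The action on it need not be free. However, the stabilizer of a point acts freely on its support, so it has order at most $m$. Using the barycentric subdivision, we obtain:
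\begin{quote}
$(*)$ $C_*(Y)$ is quasi-isomorphic to a complex concentrated in degrees $0,\dots,m-1$, whose terms are finite sums of modules $\FF[G/H]$ with $|H|\le m$.
\end{quote}

\paragraph{Proof of $ii)$.}
Let $k\le d-2$. The complete graph stays connected after the removal of any $k$ edges. So $Z=\cC_k$ is the full $k$-skeleton of a cube, and its reduced homology vanishes in degrees below $k$. Suppose that $m=m(Z)\le k$.

The cone of $\varepsilon_Z$ has homology only in degrees at least $k+1$. The cone of $\varepsilon_Y$ has homology only in degrees at most $m\le k$. Hence every morphism from the first cone to the second is zero. Since $\varepsilon_Z=\varepsilon_Y\circ f_*$, the canonical morphism $\FF\to\mathrm{cone}(\varepsilon_Y)$ factors through such a morphism, and is zero. So $\varepsilon_Y$ has a section, and $R\to h^*(C_*(Y))$ is injective.

On the other hand, $m<|G|$, so every subgroup in $(*)$ is proper. Let $\Delta\in R$ be the product of all nonzero linear forms with coefficients in $\FF_2$. It belongs to $\mathfrak p_H$ for each proper subgroup $H$. Filtering the complex in $(*)$ by degree shows that $\Delta^m$ annihilates $h^*(C_*(Y))$. This contradicts injectivity. By \eqref{compact}, $m_k\ge k+1$. \qed

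\paragraph{Proof of $iii)$.}
Let $Z=Z_k$ be given by Lemma \ref{flag}. Put:
$$
m=m(Z),\qquad\ell=\lfloor\log_2m\rfloor,\qquad b=m-1+\ell(n-1).
$$
We show that $k\le b$. The idea is to tensor $C_*(Y)$ with $\ell$ complexes, which removes the effect of the stabilizers at a cost of $n-1$ degrees each.

\emph{Step 1: choice of $\ell$ polynomials.} The union of the subspaces $H\otimes_{\FF_2}\FF$ with $|H|\le m$ is an algebraic cone of dimension at most $\ell$ in $\FF^n$. The polynomials $x_2^n,\dots,x_d^n$ have no common zero except the origin, and $\FF$ is infinite. So, for any algebraic cone of positive dimension, some linear combination of them vanishes identically on none of its irreducible components. Cutting by this combination lowers the dimension by one. Repeating this, we obtain linear combinations $\zeta_1,\dots,\zeta_\ell$ of $x_2^n,\dots,x_d^n$ such that:
\begin{equation}\label{sop}
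\mathfrak p_H+(\zeta_1,\dots,\zeta_\ell)\ \text{ has zero set }\{0\}\text{ whenever }|H|\le m.
\end{equation}
By Lemma \ref{flag} $b)$, each $\zeta_i$ vanishes in $H^*(Z/G;\FF)$, that is, $\zeta_i\circ\varepsilon_Z=0$.

\emph{Step 2: a factorization of $\varepsilon_Z$.} Complete each $\zeta_i$ to an exact triangle:
$$
L_i\longrightarrow\FF\xrightarrow{\ \zeta_i\ }\FF[n],
$$
and put $M=C_*(Y)\otimes L_1\otimes\dots\otimes L_\ell$. The homology of $L_i$ lies in degrees $0$ and $n-1$. By the K\"unneth formula, the homology of $M$ is finite-dimensional and lies in degrees $0,\dots,b$.

Since $\zeta_i\circ\varepsilon_Z=0$, the augmentation $\varepsilon_Z$ lifts to a morphism $\psi_i:C_*(Z)\to L_i$. The iterated Alexander--Whitney diagonal is equivariant and compatible with augmentations. Therefore the composite:
\begin{equation}\label{factor}
C_*(Z)\longrightarrow C_*(Z)^{\otimes(\ell+1)}\xrightarrow{\ f_*\otimes\psi_1\otimes\dots\otimes\psi_\ell\ }M\longrightarrow\FF
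\end{equation}
equals $\varepsilon_Z$. Here the last arrow is the tensor product of $\varepsilon_Y$ and of the morphisms $L_i\to\FF$.

\emph{Step 3: $h^*(M)$ is finite-dimensional.} Tensor the triangle of $L_i$ with a complex $A$. In the resulting long exact sequence, $\zeta_i\otimes1$ induces multiplication by $\zeta_i$ on $h^*(A)$. So $h^*(A\otimes L_i)$ is, up to a shift, an extension of the kernel of this multiplication by its cokernel. It follows that:
\begin{itemize}
\item $h^*(A\otimes L_i)$ is finitely generated over $R$ if $h^*(A)$ is;
\item it is annihilated by $\zeta_i^2$, and by the square of any ideal that annihilates $h^*(A)$.
\end{itemize}
Start from $A=\FF[G/H]$ with $|H|\le m$, and apply this $\ell$ times. The module $h^*(\FF[G/H]\otimes L_1\otimes\dots\otimes L_\ell)$ is finitely generated and is annihilated by a power of the ideal in \eqref{sop}. By the Nullstellensatz, it is finite-dimensional. By $(*)$ and the filtration by degree, so is $h^*(M)$.

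\emph{Step 4: $h^j(M)=0$ for $j>b$.} The algebra $\Lambda$ is local, and its radical $\mathfrak r$ is the augmentation ideal. Let $P$ be a minimal free resolution of $M$. This is a complex of finitely generated free $\Lambda$-modules in nonnegative degrees, quasi-isomorphic to $M$, with $\partial P\subseteq\mathfrak rP$. By minimality, $h^j(M)=\mathrm{Hom}_\Lambda(P_j,\FF)$. So Step 3 implies that $P_j=0$ for large $j$.

Suppose that $P_j\ne0$ and $P_{j+1}=0$. The element $\sigma=\sum_{D\in G}D$ of $\Lambda$ satisfies $\sigma\mathfrak r=0$. Hence the nonzero subspace $\sigma P_j$ consists of cycles. There are no nonzero boundaries in degree $j$, so $H_j(M)\ne0$ and $j\le b$. This proves that $P_j=0$, and thus $h^j(M)=0$, for all $j>b$.

\emph{Conclusion.} By \eqref{factor} and Step 4, every homogeneous polynomial of degree larger than $b$ vanishes in $H^*(Z/G;\FF)$. The monomial of Lemma \ref{flag} $a)$ stays nonzero when the coefficients are extended from $\FF_2$ to $\FF$. Hence $k\le b$. Finally, $m\le m_k\le k+1$ by \eqref{mono} and \eqref{upper}, so:
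$$
k\le m-1+(d-2)\lfloor\log_2m\rfloor\le m_k-1+(d-2)\lfloor\log_2(k+1)\rfloor.
$$
This is the lower bound in $iii)$. \qed

\end{document}
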